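\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\vec{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Generic uniqueness of fitted normalized nonnegative models\\ from their zero patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized nonnegative models describe each user of a recommender system as a mixture of $D$ stereotypes. This description is meaningful only to the extent that the data determine it. Known uniqueness criteria start from a table that factorizes exactly. We study models that are \emph{fitted} to a complete table by least squares or maximum likelihood. For almost every table we prove that a best fit of rank $D$ is \emph{unique} as soon as, for every ordered pair of stereotypes, $D$ users have the first and lack the second. One such user is necessary, and $D-1$ do not suffice. The same criterion identifies a local minimum among all local minima with the same predictions, and it carries over to nonnegative matrix factorization. For least squares it implies that the best fit is \emph{stable}, and with $D^2$ users in place of $D$ the stereotypes can be computed from predictions and residuals by \emph{linear algebra}. Finally, we add Gaussian noise of variance $\sigma^2$ to an arbitrary table in $[0,1]^{U\times I}$, where $I\geq D$ and the number $U$ of users exceeds a fixed polynomial in $I$, $\sigma$ and $1/\sigma$. With high probability, a best least-squares fit of rank $D$ then determines each stereotype up to mixing with fewer than $4\sqrt{I/(\sigma^2\ln U)}$ others. No bound that is independent of $D$ can improve on this by more than a constant factor.
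\end{abstract}

\section{Introduction}\label{sect:intro}

A recommender system becomes more useful if it can show its users what it has learned about them. \emph{Normalized nonnegative models} were proposed for this purpose by Stark~\cite{stark16,stark15}. They represent a user by a probability distribution over $D$ stereotypes. The distribution can be displayed as a profile, and the total variation distance between two profiles serves as a similarity measure. All of this presupposes that the profiles are a property of the data. If two models explain the ratings equally well and assign different profiles, there is no reason to trust either.

When are the profiles unique? Stark~\cite[Section~4]{stark15} expected approximate uniqueness whenever the ratings push the vectors of the model to the boundary of the nonnegative orthant. He confirmed this in a noiseless example in which $D$ equals the number of possible ratings. There is a large literature on the corresponding question for nonnegative matrix factorization (NMF), which we discuss in Section~\ref{sect:related}. It starts from a table that factorizes exactly, and in that setting the expectation is false: a model can have arbitrarily many users on every facet of the simplex without being unique. The known sufficient conditions therefore constrain the geometry of the factors, for instance by requiring them to be `sufficiently scattered'.

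In practice, however, the table does not factorize. The model is obtained by minimizing a loss, and its zeros are the constraints that the minimization has run into. We show that this changes the answer. Let $n_{jk}$ be the number of users whose fitted profile contains stereotype $j$ but not stereotype $k$. For almost every table, a best fit of rank $D$ satisfies
\begin{equation}\label{eq:sandwich}
	\min_{j\neq k} n_{jk}\geq D
	\quad\Longrightarrow\quad \text{the best fit is unique up to relabeling}
	\quad\Longrightarrow\quad \min_{j\neq k} n_{jk}\geq 1 .
\end{equation}
The second implication is the classical necessary condition~\cite{laurberg08}. The first is our main result (Section~\ref{sect:uniqueness}). It says that the necessary condition becomes \emph{sufficient} once it survives the removal of any $D-1$ users. Hence uniqueness can be certified by counting zeros, with no assumption on how the data were generated. The number $D$ cannot be lowered. Even if the criterion fails, the set of users who have a given stereotype is determined up to $2(D-1)$ users, however many users there are.

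We then develop the consequences for least squares. In Section~\ref{sect:stability} we show that under the same hypotheses all nearly optimal models are close to the best fit. In Section~\ref{sect:noise} we show that Gaussian noise and normalization produce the required zeros. For every underlying table and sufficiently many users, a best fit of rank $D$ can mix each stereotype with only a limited number of others, and the limit does not depend on $D$. In Section~\ref{sect:algorithm} we give a second certificate, which also applies to discrete and incomplete data, and an algorithm that extracts the stereotypes from predictions and residuals. Section~\ref{sect:nmf} transfers the main result to NMF.

These results concern the fitted model as a function of the data. We do not claim that it equals a model that may have generated the data, and we do not compare local minima that make different predictions.

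\subsection*{Notation}

There are $U$ users, $I$ items and $Z\geq2$ possible ratings. The model dimension is $D\geq2$, and $[n]=\{1,\dots,n\}$. We write $\one$ for the all-ones vector, $\supp\vec v$ for the set of nonzero coordinates of $\vec v$, and $\|\cdot\|$ for the Euclidean norm of vectors and matrices. A \emph{pair} $(j,k)$ is an ordered pair of distinct elements of $[D]$. `Almost every' refers to Lebesgue measure.

\section{Normalized nonnegative models}\label{sect:model}

A \emph{model} $\theta=(P,E)$ consists of two nonnegative matrices. The rows $\vec p_u$ of $P\in\R^{U\times D}$ are probability distributions, with entries $p_{uj}$. The columns $\vec E_{iz}$ of $E\in\R^{D\times IZ}$ satisfy $\sum_z\vec E_{iz}=\one$ for every item $i$. The rows $\vec s_1,\dots,\vec s_D$ of $E$ are the \emph{stereotypes}. The model predicts that user $u$ gives item $i$ the rating $z$ with probability $\vec p_u^{\,T}\vec E_{iz}$. These predictions form the \emph{table}
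\[
	Y=PE,\qquad\text{with rows }\ \vec y_u=\sum_j p_{uj}\,\vec s_j .
\]
The \emph{rank} of a model is the rank of $Y$. If it equals $D$, the stereotypes are the vertices of a simplex and $\vec p_u$ lists the barycentric coordinates of $\vec y_u$. A \emph{relabeling} permutes the stereotypes together with the columns of $P$.

\subsection{Fits}\label{sect:fits}

The data form a point $X$ of the affine space
\[
	\cA=\Bigl\{X\in\R^{U\times IZ}\ \Big|\ \sum_z X_{u,iz}=1\text{ for all }u,i\Bigr\},
\]
whose direction space we denote by $\cA_0$. We consider the two losses
\begin{equation}\label{eq:losses}
	L_X(\theta)=\tfrac12\|X-Y\|^2
	\qquad\text{and}\qquad
	L_X(\theta)=-\sum_{u,i,z}X_{u,iz}\ln Y_{u,iz}.
\end{equation}
For the second loss, which corresponds to maximum likelihood, $X$ ranges over the tables with positive entries. A \emph{fit} is a local minimizer of $L_X$ among the models of dimension $D$. A \emph{best fit} is a global minimizer.

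In the experiments of~\cite{stark15}, star ratings are rescaled to numbers $x_{ui}\in[0,1]$ and missing ratings are replaced by zeros. This is the least-squares problem with $Z=2$, $X_{u,i1}=x_{ui}$ and $X_{u,i2}=1-x_{ui}$. A statement about almost every $X$ holds with probability one for such data after an arbitrarily small random perturbation that has a density on $\cA_0$.

\section{Ambiguity of exact factorizations}\label{sect:ambiguity}

Suppose that two models have the same table of rank $D$. Then there is a unique invertible matrix $T$ with
\begin{equation}\label{eq:gauge}
	E'=TE,\qquad P=P'T,\qquad T\one=\one .
\end{equation}
The last identity holds because all rows of $E$ and $E'$ sum to $I$. The entry $T_{jk}$ is the amount of stereotype $k$ that is mixed into the new stereotype $j$. There are $D(D-1)$ free parameters, one for each pair. If $P$ and $E$ are strictly positive, every such $T$ near the identity yields a model. Only zeros can restrict this freedom, so we count them:
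\begin{align*}
	n_{jk}&=\#\{u\mid p_{uj}>0\text{ and }p_{uk}=0\},\\
	m_{jk}&=\#\{i\mid E_{j,iz}=0\text{ and }0<E_{k,iz}<1\text{ for some }z\}.
\end{align*}
The next lemma is a version of the necessary condition from~\cite{laurberg08}.

\begin{lemma}\label{lem:necessary}
	Let $\theta$ have rank $D$. The dimension of the set of models with the same table is at least the number of pairs with $n_{jk}=0$.
\end{lemma}

\begin{proof}
	Write $j\preceq k$ if every user with $p_{uj}>0$ has $p_{uk}>0$. This relation is reflexive and transitive. Let $T$ be a stochastic matrix near the identity with $T_{jk}=0$ unless $j\preceq k$. Then $T^{-1}$ vanishes outside this relation too. Hence $PT^{-1}$ vanishes wherever $P$ does, and it is positive elsewhere. So $(PT^{-1},TE)$ is a model.
\end{proof}

For exact data, no lower bound on the numbers $n_{jk}$ gives a converse. Take a strictly positive $E$ of rank $D$, put any number of users on each facet of its simplex, and set $X=PE$. This model is a best fit. A slight dilation of the simplex gives another best fit, and that one has no zeros at all. We are going to see that such tables are exceptional.

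\section{Uniqueness}\label{sect:uniqueness}

We call a pair $(j,k)$ \emph{resolved} in a model if $n_{jk}\geq D$ or $m_{jk}\geq D$.

\begin{theorem}\label{thm:main}
	For either loss in~\eqref{eq:losses} and almost every $X$, the following holds. Let $\theta$ and $\theta'$ be fits with the same table of rank $D$. After relabeling $\theta'$,
	\begin{enumerate}[label=(\alph*)]
	\item the matrix $T$ in~\eqref{eq:gauge} satisfies $T_{jk}=0$ for every pair that is resolved in $\theta$;
	\item for each $k$, at most $D-1$ users have $p_{uk}=0<p'_{uk}$, and at most $D-1$ users have $p'_{uk}=0<p_{uk}$.
	\end{enumerate}
	Moreover, all best fits have the same table. In particular, a best fit of rank $D$ in which all pairs are resolved is the only best fit up to relabeling.
\end{theorem}

Together with Lemma~\ref{lem:necessary} this gives~\eqref{eq:sandwich}. More generally, the dimension of the set of best fits lies between the number of pairs with $n_{jk}=0$ and the number of unresolved pairs.

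The idea of the proof is to perturb the data and to watch how the predictions respond. The possible responses are exactly the changes that the fit can make while keeping its zeros. If two fits make the same predictions for all data in some open set, they respond in the same way. Linear dependencies among users then reveal the zeros.

Let $\cV(\theta)$ be the space of directions $(\dot P,\dot E)$ that preserve the normalization conditions and vanish wherever $(P,E)$ vanishes. It depends only on the zero pattern of $\theta$. Set
\[
	J(\dot P,\dot E)=\dot PE+P\dot E,\qquad \cT(\theta)=J\,\cV(\theta)\subseteq\cA_0 .
\]
Let $\cW\supseteq\cV(\theta)$ be a space of directions that preserve the normalization conditions. We say that $\theta$ is \emph{critical on $\cW$} if the restriction of $L_X$ to $\theta+\cW$ has zero gradient and a positive semidefinite Hessian at $\theta$. For the second loss this includes the requirement $Y>0$. Every fit is critical on $\cV(\theta)$.

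\begin{lemma}\label{lem:response}
	Let $X\mapsto\theta(X)$ be a $C^1$ map on an open subset of $\cA$. Assume that the models $\theta(X)$ have a fixed zero pattern, with direction space $\cV$, and that $\theta(X)$ is critical on a fixed space $\cW\supseteq\cV$ for every $X$. Then the derivative of the table $Y(X)$ has range $J\cV$, and $J\cV=J\cW$.
\end{lemma}

\begin{proof}
	Let $H$ be the Hessian on $\cW$ and let $J^T$ be the adjoint of $J$ restricted to $\cW$. We differentiate the condition that the gradient vanishes, in a direction $\dot X\in\cA_0$. This gives
	\begin{equation}\label{eq:response}
		H\dot\theta=J^T\Omega\dot X,\qquad \dot Y=J\dot\theta,\qquad \dot\theta\in\cV .
	\end{equation}
	Here $\Omega$ is the identity for the first loss and entrywise division by $Y$ for the second. It is positive definite in both cases.

	Suppose that $\dot X\in J\cW$ and $\dot Y=0$. Then $\langle\dot\theta,H\dot\theta\rangle=\langle\dot Y,\Omega\dot X\rangle=0$. As $H$ is positive semidefinite, $H\dot\theta=0$. By~\eqref{eq:response}, $\Omega\dot X$ is orthogonal to $J\cW$ and in particular to $\dot X$. Hence $\dot X=0$. We conclude that $\dot X\mapsto\dot Y$ is injective on $J\cW$. Its range lies in $J\cV\subseteq J\cW$, so the three spaces are equal.
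\end{proof}

To apply the lemma we use the following standard \emph{selection principle}. Let $\mathcal S$ be a semialgebraic set of points $(X,\omega)$ whose projection to $\cA$ is not a null set. Then on some open ball in $\cA$ there is a $C^1$ map $X\mapsto\omega(X)$ with $(X,\omega(X))\in\mathcal S$. This combines the Tarski--Seidenberg theorem, definable choice and $C^1$ cell decomposition~\cite[Chapters~2, 6 and~7]{dries98}. By first splitting $\mathcal S$ into finitely many parts, we can also keep zero patterns and ranks constant on the ball.

\begin{lemma}\label{lem:tangent}
	For almost every $X$, any two fits with the same table satisfy $\cT(\theta)=\cT(\theta')$.
\end{lemma}

\begin{proof}
	Consider the triples $(X,\theta,\theta')$ in which $\theta$ is critical on $\cV(\theta)$, $\theta'$ is critical on $\cV(\theta')$, the two tables agree, and $\cT(\theta)\neq\cT(\theta')$. They form a semialgebraic set, because the derivatives of both losses are rational functions. If the lemma failed, we could select such triples on a ball, with fixed zero patterns. By Lemma~\ref{lem:response}, both $\cT(\theta)$ and $\cT(\theta')$ would equal the range of the derivative of the common table. This is a contradiction.
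\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Let $\cT$ be the common space from Lemma~\ref{lem:tangent}. Since $\det T\neq0$, we can relabel $\theta'$ so that all diagonal entries of $T$ are nonzero.

	\emph{Users.} Let $\vec c\in\R^U$ be nonzero with $\vec c^{\,T}Y=0$. Then $\vec c^{\,T}P=0$, because $E$ has rank $D$. Let $S$ be the union of the sets $\supp\vec p_u$ over $u\in\supp\vec c$. We have $\vec c^{\,T}(\dot PE+P\dot E)=\vec c^{\,T}\dot PE$, and the rows of $\dot P$ can be chosen independently. Hence $\vec c^{\,T}\cT$ is spanned by the differences $\vec s_j-\vec s_l$ with $j,l\in\supp\vec p_u$ and $u\in\supp\vec c$. It follows that
	\begin{equation}\label{eq:face}
		\vec c^{\,T}\cT+\spn\{\vec y_u\mid u\in\supp\vec c\}=\spn\{\vec s_j\mid j\in S\}.
	\end{equation}
	The left-hand side is the same for both fits. So it also equals $\spn\{\vec s^{\,\prime}_j\mid j\in S'\}$, where $S'$ is defined from $P'$. Thus $|S|=|S'|$, and $T_{jk}=0$ for $j\in S'$ and $k\notin S$. As the diagonal of $T$ has no zeros, $S'\subseteq S$. Therefore
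	\begin{equation}\label{eq:block}
		S'=S,\qquad T_{jk}=0\ \text{ for } j\in S,\ k\notin S .
	\end{equation}
	Any $D$ users with $p_{uk}=0$ have linearly dependent profiles, so they contain the support of such a vector $\vec c$. If all of them have $p_{uj}>0$, then $j\in S$ and $k\notin S$, and $T_{jk}=0$ follows. If all of them had $p'_{uk}>0$, then $k\in S'\setminus S$, contrary to~\eqref{eq:block}. In the same way, $D$ users with $p'_{uk}=0<p_{uk}$ would give $k\in S\setminus S'$. This proves (b), and (a) for $n_{jk}\geq D$.

	\emph{Items.} Suppose that $m_{jk}\geq D$. Choose $D$ columns $\vec E_{iz}$ that witness this and belong to distinct items. They vanish in coordinate $j$, so $E\vec d=0$ for some nonzero $\vec d$ supported on them. Then also $E'\vec d=0$. Let $K$ be the set of all $l$ with $0<E_{l,iz}<1$ for some $(i,z)\in\supp\vec d$. An entry of $E$ can move within $\cV(\theta)$ exactly when it lies strictly between $0$ and $1$, and entries of different items or different stereotypes move independently. Hence
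	\begin{equation}\label{eq:coface}
		\cT\vec d=\{P\vec v\mid\supp\vec v\subseteq K\}.
	\end{equation}
	The same holds for $P'$ with a set $K'$. From $P=P'T$ we get $|K|=|K'|$, and $T_{ll'}=0$ for $l\notin K'$ and $l'\in K$. The diagonal of $T$ again forces $K=K'$. Since $k\in K$ and $j\notin K$, we obtain $T_{jk}=0$. This completes (a). If all pairs are resolved, then $T$ is diagonal, and $T\one=\one$ makes it the identity.

	\emph{Best fits.} Up to a term that depends only on $X$, the loss is an affine function of $X$ with slope $-Y$ or $-\ln Y$. The minimum of these affine functions is finite and concave, and so it is differentiable almost everywhere. At a point of differentiability, the slopes of all best fits have the same projection onto $\cA_0$. So for two best fits, $Y_{u,iz}-Y'_{u,iz}$ (respectively $Y_{u,iz}/Y'_{u,iz}$) does not depend on $z$. Normalization gives $Y=Y'$.
\end{proof}

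The next theorem marks the limits of Theorem~\ref{thm:main}. Let $\Pi(X)$ be the table closest to $X$ among those whose rows span an affine space of dimension at most $D-1$. It is computed by principal component analysis, the centered analogue of PureSVD~\cite{cremonesi10}, and no model has a smaller squared error.

\begin{theorem}\label{thm:limits}
	Let $U\geq D(D-1)$ and $I(Z-1)\geq D-1$.
	\begin{enumerate}[label=(\alph*)]
	\item For either loss there is a nonempty open set of tables $X$ with two best fits of rank $D$, of which one has $n_{jk}=D-1$ for all pairs and the other is strictly positive.
	\item For almost every $X$, if the best least-squares fit has the same error as $\Pi(X)$, then the best fits form a set of dimension $D(D-1)$.
	\end{enumerate}
\end{theorem}

By (a), the numbers of users in both parts of Theorem~\ref{thm:main} are optimal. By (b), uniqueness has a price: it requires a strictly larger training error than that of principal component analysis. We prove Theorem~\ref{thm:limits} in Appendix~\ref{app:limits}.

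\section{Stability of the similarity measures}\label{sect:stability}

An algorithm stops before it reaches the optimum, and often a regularizer is added to the loss. So we need to know that nearly optimal models are nearly equal.

\begin{theorem}\label{thm:stability}
	Consider least squares. For almost every $X$ the following holds. If a best fit $\theta$ has rank $D$ and all its pairs are resolved, then there is a constant $C_X$ such that every model $\theta'$ satisfies, after relabeling,
	\[
		\|\theta'-\theta\|^2\leq C_X\bigl(L_X(\theta')-L_X(\theta)\bigr).
	\]
\end{theorem}

The user distance $\frac12\|\vec p_u-\vec p_v\|_1$ and the item distance $\frac12\max_j\sum_z|E_{j,iz}-E_{j,i'z}|$ of~\cite{stark15} are Lipschitz functions of the model and do not depend on the labeling. Under the hypotheses of the theorem, all models with excess loss at most $\varepsilon$ therefore agree on these distances up to $O(\sqrt\varepsilon)$. This addresses the concern of~\cite[Section~3]{stark15} that similarities reflect the choice of regularizer. If we add $\mu$ times any function with values in $[0,1]$ to the loss, every minimizer has excess loss at most $\mu$. Hence all such regularizers give the same similarities as $\mu\to0$. We prove Theorem~\ref{thm:stability} in Appendix~\ref{app:stability}.

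\section{Noisy ratings}\label{sect:noise}

The criterion of Theorem~\ref{thm:main} is checked after fitting. Can we know beforehand that most pairs will be resolved? We consider least squares for star ratings, as in Section~\ref{sect:fits}. Thus the data are rows $\vec x_u\in\R^I$ and the stereotypes are points of the cube $[0,1]^I$. Assume that
\begin{equation}\label{eq:noise}
	\vec x_u=\vec x_u^{\,0}+\sigma\vec\xi_u ,
\end{equation}
where the $\vec x_u^{\,0}\in[0,1]^I$ are \emph{arbitrary} and the $\vec\xi_u$ are independent standard Gaussian vectors. Set
\[
	\kappa=\sqrt{\frac{I}{\sigma^2\ln U}},\qquad M=I\max\{\sigma,1/\sigma\}.
\]

\begin{theorem}\label{thm:noise}
	There is an absolute constant $C_0$ such that the following holds for $2\leq D\leq I$ and $U\geq M^{C_0}$.
	\begin{enumerate}[label=(\alph*)]
	\item For every choice of the $\vec x_u^{\,0}$, with probability at least $1-1/U$, every best fit of rank $D$ has the following property. For each $j$, fewer than $4\kappa$ indices $k\neq j$ satisfy $n_{jk}<D^2$.
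	\item If $I$ is a power of two and $D\leq\kappa/50$, then there is a choice of the $\vec x_u^{\,0}$ for which, with probability at least $1-1/U$, the best fits have rank $D$ and form a set of dimension $D(D-1)$.
	\end{enumerate}
\end{theorem}

By (a) and Theorem~\ref{thm:main}, each stereotype of a best fit of rank $D$ is determined up to mixing with fewer than $4\kappa$ others, however large $D$ is. In particular, such a fit is \emph{unique} if $\ln U\geq16I/\sigma^2$, even when the noiseless table has many exact models. Part (b), with $D$ close to $\kappa/50$, shows that a stereotype can indeed be mixed with a constant multiple of $\kappa$ others.

Normalization enters through a simple count. The weights of a user sum to one, so fewer than $2\kappa$ of them exceed $1/(2\kappa)$. Each of the remaining weights is small enough for the noise to remove it with noticeable probability. The proof is in Appendix~\ref{app:noise}.

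To interpret $\kappa$, suppose that each user rates $N\ll I$ random items, and that we fill in zeros and rescale by $I/N$. The entries then have variance of order $I/N$. So $I/\sigma^2$ plays the role of the number of ratings per user. This is only an analogy, since the theorem is proved for Gaussian noise.

\section{Computing stereotypes from predictions}\label{sect:algorithm}

Finding a model for a given table is \emph{NP}-hard~\cite{vavasis09,stark15}. A fitted table, however, comes with residuals. We show that they can make the problem easy.

In this section the loss may be any differentiable function of $Y$. For instance, it may be a sum over the observed entries of an incomplete table of discrete ratings. Let $\vec g_u$ be row $u$ of its gradient at $Y$, and define $\vec\lambda_u\in\R^D$ by
\[
	\lambda_{uk}=\langle\vec g_u,\vec s_k-\vec y_u\rangle .
\]
We call a model \emph{balanced} if $p_{uk}\lambda_{uk}=0$ for all $u$ and $k$. This is complementary slackness. It holds whenever $P$ is optimal for the given $E$, for example after each user step of the alternating algorithm in~\cite{stark15}. In a balanced model, all matrices in the space
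\[
	\cN=\spn\{\vec p_u\vec\lambda_u^{\,T}\mid u\in[U]\}
\]
have zero diagonal. Hence $\dim\cN\leq D^2-D$.

\begin{algorithm}
\caption{Stereotypes from a table $Y$ and gradients $\vec g_u$}\label{alg:extract}
\begin{algorithmic}[1]
\State Let $B$ consist of $D$ independent rows of $Y$. Solve $Y=AB$ and denote the rows of $A$ by $\vec a_u$.
\State For all users $u$, set $\vec\mu_u=B\vec g_u-\langle\vec g_u,\vec y_u\rangle\one$.
\State Compute the space $\mathcal F$ of $D\times D$ matrices $F$ with $\vec a_u^{\,T}F\vec\mu_u=0$ for all $u$.
\State Draw a Gaussian element of $\mathcal F$. Let the rows of $Q$ be its left eigenvectors, each scaled to sum to one.
\State Return $P=AQ^{-1}$ and $E=QB$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:certificate}
	\begin{enumerate}[label=(\alph*)]
	\item Let $\theta$ be balanced with $\dim\cN=D^2-D$. Then every balanced model of dimension $D$ with the same table is a relabeling of $\theta$. With probability one, Algorithm~\ref{alg:extract} returns $\theta$ up to relabeling.
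	\item For least squares and almost every $X\in\cA$, every fit of rank $D$ with $n_{jk}\geq D^2$ for all pairs satisfies $\dim\cN=D^2-D$.
	\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
	The space $\cN$ consists of all matrices with zero diagonal. So both the $\vec p_u$ and the $\vec\lambda_u$ span $\R^D$. If $\vec\alpha^{\,T}E=0$, then $\vec\alpha^{\,T}\one=0$, and hence $\vec\alpha^{\,T}\vec\lambda_u=0$ for all $u$. Thus $\vec\alpha=0$, and $Y$ has rank $D$.

	Write $E=QB$. Then $Q\one=\one$, $A=PQ$ and $\vec\lambda_u=Q\vec\mu_u$. Consequently
	\[
		\vec a_u^{\,T}F\vec\mu_u=\vec p_u^{\,T}\bigl(QFQ^{-1}\bigr)\vec\lambda_u ,
	\]
	and $F\in\mathcal F$ if and only if $QFQ^{-1}$ is diagonal. Almost every such $F$ has distinct eigenvalues, and its normalized left eigenvectors are the rows of $Q$.

	Let $E'=Q'B$ belong to another balanced model with table $Y$. The same computation shows that $\mathcal F$ contains every $F$ for which $Q'FQ'^{-1}$ is diagonal. These matrices fill $\mathcal F$, because $\dim\mathcal F=D$. Hence $Q'$ and $Q$ have the same rows.
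\end{proof}

We prove (b) in Appendix~\ref{app:certificate}. For incomplete data, (a) compares models that make the same predictions on all entries. It does not assert that the completion itself is unique.

\section{Relation to nonnegative matrix factorization}\label{sect:nmf}

Theorem~\ref{thm:main} does not depend on normalization. In NMF we approximate $X\in\R^{U\times I}$ by $Y=WH$, with $W\in\R_+^{U\times D}$ and $H\in\R_+^{D\times I}$. The loss is $\frac12\|X-Y\|^2$ or, for positive $X$, the generalized Kullback--Leibler loss $\sum_{u,i}(Y_{ui}-X_{ui}\ln Y_{ui})$.

\begin{theorem}\label{thm:nmf}
	For either loss and almost every $X$, the following holds. Let $(W,H)$ be a local minimizer whose product has rank $D$. Assume that for each pair $(j,k)$, at least $D$ rows of $W$ satisfy $W_{uj}>0=W_{uk}$, or at least $D$ columns of $H$ satisfy $H_{ji}=0<H_{ki}$. Then, up to permutation and positive scaling, $(W,H)$ is the only local minimizer with this product. If it is a global minimizer, then it is the only one in the same sense.
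\end{theorem}

\begin{proof}
	Drop the normalization conditions in the definition of $\cV$, and replace $\cA$ and $\cA_0$ by $\R^{U\times I}$. Lemmas~\ref{lem:response} and~\ref{lem:tangent} hold with the same proofs. Every positive entry of $W$ and $H$ can now move freely. Hence~\eqref{eq:face} holds for the rows of $H$, and~\eqref{eq:coface} holds with $K$ equal to the union of the supports of the columns in $\supp\vec d$. As before, $T$ is diagonal after relabeling. Its diagonal is positive because $TH\geq0$. The slope $-Y$ or $-\ln Y$ determines $Y$, so for almost every $X$ all global minimizers have the same product.
\end{proof}

\section{Related work}\label{sect:related}

The uniqueness of an \emph{exact} NMF was studied by Donoho and Stodden~\cite{donoho04} and by Laurberg et al.~\cite{laurberg08}. Their sufficient conditions involve separability, which in our language asks for a pure user of each stereotype. Huang, Sidiropoulos and Swami~\cite{huang14} replaced this by the condition that both factors are \emph{sufficiently scattered}. For $P$ this requires the convex hull of the profiles to contain the ball inscribed in the simplex. With a volume criterion, one scattered factor is enough~\cite{fu18}. Vu Thanh, Gillis and Lecron~\cite{vuthanh23} prove exact identifiability under scattering conditions for bounded simplex-structured factorization, which is the star-rating form of normalized nonnegative models. Wang and Yuan~\cite{wang26} give scattering conditions for nonnegative tensor decompositions.

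These results apply to every exact table that meets their conditions, whereas ours apply to fits of almost every table. Neither kind contains the other. For example, let $I=1$ and $Z=D\geq3$, and place $D$ rows of $X$ just outside the center of each facet of the probability simplex. The best least-squares fit has all pairs resolved, but its profiles are not sufficiently scattered.

Counting zeros has a long history in factor analysis. Thurstone's \emph{simple structure}~\cite{thurstone47} asks for $D$ zeros in each column of the loading matrix, and Reiers{\o}l~\cite{reiersol50} studied its identifiability. The facet-based condition of Abdolali and Gillis~\cite{abdolali21} is similar in spirit. There the competing factorization is assumed to have many zeros as well. Theorem~\ref{thm:main} derives this from optimality.

Krone and Kubjas~\cite{krone21} brought \emph{rigidity theory} to NMF and obtained criteria for local uniqueness. They suggested that criteria for global uniqueness would need an analogue of the stress matrix. For best fits, the multipliers $\vec\lambda_u$ play that role. Kubjas, Robeva and Sturmfels~\cite{kubjas15} studied maximum likelihood estimates on the boundary of the model. Qi, Comon and Lim~\cite{qi16a,qi16b} showed that a generic tensor has a unique best nonnegative approximation, which corresponds to the last step in the proof of Theorem~\ref{thm:main}. They also asked whether the decomposition of that approximation is unique. For tensors of order three, and under conditions on the tensor space, they answered this for rank at most three and for approximations that do not lie on the boundary. For matrices, uniqueness can occur only on the boundary.

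Several of our tools have precedents. Lemma~\ref{lem:tangent} is a nonconvex analogue of a result of Tibshirani and Taylor~\cite{tibshirani12}: for almost every response, all lasso solutions have the same active subspace. Connelly~\cite{connelly05} used the equality of tangent spaces at generic points to prove global rigidity of frameworks. Lemma~\ref{lem:generic}(a) below is a form of generic strict complementarity~\cite{spingarn79}. Classical genericity results of that type perturb the objective by a linear function of the parameters, which breaks ties directly. A perturbation of the data cannot break ties among the models~\eqref{eq:gauge}. Finally, Algorithm~\ref{alg:extract} uses the known fact that the bilinear forms vanishing on all complementary pairs of the orthant are the diagonal ones; see~\cite{gowda14}.

\section{Conclusion}\label{sect:conclusion}

For almost every table, the zeros of a fit of rank $D$ restrict its ambiguity in a way that the zeros of an exact factorization do not. If $D$ users have one stereotype and lack another, no fit with the same predictions mixes the second into the first. This gives a uniqueness criterion that can be checked by counting, and for least squares it confirms the approximate uniqueness expected in~\cite{stark15}. With Gaussian noise and enough users, all but $O(\kappa)$ pairs per stereotype are resolved automatically.

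Three questions remain open. Counting does not decide pairs with $1\leq n_{jk}<D$ and $m_{jk}<D$. We have not treated fits of rank below $D$. And we have no explicit bound on the constant $C_X$ in Theorem~\ref{thm:stability}.

\appendix

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

(a) Choose $D$ strictly positive, affinely independent stereotypes. Place $D-1$ affinely independent users in the relative interior of each facet of their simplex, and the remaining users in its interior. The resulting table $Y_0$ has rank $D$.

Let $X$ be close to $Y_0$ and let $Y$ be the table of a best fit. Its loss is at most that of $Y_0$, so $Y$ is close to $Y_0$. For the second loss this uses Pinsker's inequality. Hence the rows of $Y$ span an affine space of dimension $D-1$ that is close to the original one. Within this space, each group of $D-1$ users spans a hyperplane. By continuity, the $D$ hyperplanes bound a simplex with strictly positive vertices, and the barycentric coordinates that were positive remain positive. This is a best fit with $n_{jk}=D-1$ for all pairs. A slight dilation about the center gives a strictly positive best fit.

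(b) The tables for which the two errors agree form a semialgebraic set $\Sigma$. So almost every $X\in\Sigma$ has a neighborhood inside $\Sigma$ on which $\Pi$ is single-valued and has rank $D$. Let $f_t$ shrink the rows of a table by the factor $1-t$, first towards their mean and then towards the row with all entries $1/Z$. The map $\Pi$ preserves the mean row and commutes with homotheties, so $\Pi\circ f_t=f_t\circ\Pi$.

For small $t>0$ we have $X=f_t(X^+)$ with $X^+$ in the above neighborhood. Let $(P,E)$ be a model with table $\Pi(X^+)$. It has rank $D$, so the mean $\vec q$ of its profiles is strictly positive. The profiles $(1-t)\vec p_u+t\vec q$ and the entries $(1-t)E_{j,iz}+t/Z$ form a strictly positive model with table $\Pi(X)$. Every $T$ near the identity with $T\one=\one$ then gives a best fit.\qed

\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

In this appendix and the next, the loss is the squared error. Being a fit is then a semialgebraic condition. A direction $v$ is \emph{feasible} at $\theta$ if $\theta+tv$ is a model for all small $t>0$.

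\begin{lemma}\label{lem:generic}
	For almost every $X$, every fit $\theta$ has the following properties.
	\begin{enumerate}[label=(\alph*)]
	\item If $v$ is feasible and the derivative of $L_X$ along $v$ is zero, then $Jv\in\cT(\theta)$.
	\item If $\vec c^{\,T}Y=0$, then $\vec c^{\,T}\cT(\theta)$ lies in the span of the rows of $Y$ indexed by $\supp\vec c$. If $Y\vec d=0$, then $\cT(\theta)\vec d$ lies in the span of the columns of $Y$ indexed by $\supp\vec d$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	(a) The cone of feasible directions is generated by $\cV=\cV(\theta)$ and finitely many directions $w$ that depend only on the zero pattern. The derivative of the loss is zero on $\cV$ and nonnegative along each $w$. So it suffices to treat a generator $w$ with derivative zero. Local minimality makes the Hessian nonnegative on the half-space $\cV+\R_+w$, and hence on $\cW=\cV+\R w$. Thus $\theta$ is critical on $\cW$. If $Jw\notin J\cV$ occurred for a set of $X$ that is not null, we could select such fits on a ball, with fixed pattern and fixed $w$. This contradicts Lemma~\ref{lem:response}.

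	(b) Suppose that the first claim fails on a set that is not null. Select counterexamples on a ball so that the zero pattern, the set $C=\supp\vec c$ and the rank of the row submatrix $Y_C$ are fixed. Since the rank is constant, a vector $\vec c$ in the left kernel of $Y_C$ at one point extends locally to a $C^1$ family of such vectors. Differentiating gives $\vec c^{\,T}\dot Y_C=-\dot{\vec c}^{\,T}Y_C$. By Lemma~\ref{lem:response}, $\dot Y$ ranges over all of $\cT(\theta)$. This is a contradiction. The argument for columns is the same.
\end{proof}

For a fit of rank $D$, part (b) and~\eqref{eq:face} show that linearly dependent users span a whole face:
\begin{equation}\label{eq:span}
	\spn\{\vec p_u\mid u\in\supp\vec c\}=\{\vec v\in\R^D\mid\supp\vec v\subseteq S\}.
\end{equation}

\begin{lemma}\label{lem:rigid}
	For almost every $X$, if a fit has rank $D$ and all its pairs are resolved, then $Jv\neq0$ for every nonzero feasible direction $v$.
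\end{lemma}

\begin{proof}
	Let $v=(\dot P,\dot E)$ be feasible with $\dot PE+P\dot E=0$. Since both factors have rank $D$, there is a matrix $N$ with $\dot E=NE$, $\dot P=-PN$ and $N\one=0$. Split $v$ into one part for each user and one part for each item. Every part is feasible, so the loss has a nonnegative derivative along it. These derivatives sum to zero, so they all vanish. By Lemma~\ref{lem:generic}(a), $J$ maps every part into $\cT=\cT(\theta)$.

	Suppose that $n_{jk}\geq D$, and take $\vec c$ and $S$ as in the proof of Theorem~\ref{thm:main}, with $j\in S$ and $k\notin S$. For $u\in\supp\vec c$, multiply the image of the part of user $u$ by $\vec c^{\,T}$. By~\eqref{eq:face}, the row $\vec p_u^{\,T}N$ is supported in $S$. By~\eqref{eq:span}, so is row $j$ of $N$. Hence $N_{jk}=0$.

	Suppose that $m_{jk}\geq D$, and take $\vec d$ and $K$ as in that proof, with $k\in K$ and $j\notin K$. For $(i,z)\in\supp\vec d$, multiply the image of the part of item $i$ by $\vec d$. By~\eqref{eq:coface}, $N\vec E_{iz}$ is supported in $K$. By~\eqref{eq:coface} and Lemma~\ref{lem:generic}(b), these columns $\vec E_{iz}$ span a space that contains every vector supported in $K$. So column $k$ of $N$ is supported in $K$, and $N_{jk}=0$.

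	Thus $N$ is diagonal, and $N\one=0$ gives $v=0$.
\end{proof}

Now let $\theta$ be as in Theorem~\ref{thm:stability}. We claim that there is a constant $C_1$ such that every model satisfies, after relabeling,
\begin{equation}\label{eq:calm}
	\|\theta'-\theta\|\leq C_1\|Y'-Y\|.
\end{equation}
Otherwise there are models $\theta_n\neq\theta$, each labeled so as to be closest to $\theta$, with $\|Y_n-Y\|/\|\theta_n-\theta\|\to0$. The set of models is compact, so $Y_n\to Y$ and every limit point of the sequence is a best fit. By Theorem~\ref{thm:main}, $\theta_n\to\theta$. The cone of feasible directions is polyhedral and hence closed. So a subsequence of $(\theta_n-\theta)/\|\theta_n-\theta\|$ converges to a feasible unit vector $v$ with $Jv=0$. This contradicts Lemma~\ref{lem:rigid}.

It remains to bound $\|Y'-Y\|$ by the excess loss $\varepsilon$ of $\theta'$. Let $\psi(X)$ be the maximum of $\langle X,Y''\rangle-\frac12\|Y''\|^2$ over the tables $Y''$ of all models. This function is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $X$. At such a point there is a constant $C_2>0$ with
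\[
	\psi(X)-\varepsilon+\langle Y',\dot X\rangle\ \leq\ \psi(X+\dot X)\ \leq\ \psi(X)+\langle Y,\dot X\rangle+\tfrac{C_2}{2}\|\dot X\|^2
\]
for all $\dot X\in\cA_0$. The left inequality follows from the definition of $\psi$. The right one follows from the expansion for small $\dot X$ and from the Lipschitz bound otherwise. Taking $\dot X=(Y'-Y)/C_2$ gives $\|Y'-Y\|^2\leq2C_2\varepsilon$. Together with~\eqref{eq:calm}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:certificate}(b)}\label{app:certificate}

Suppose that the claim fails on a set that is not null. Select counterexamples $\theta(X)$ on a ball, with fixed zero pattern and fixed $\dim\cN<D^2-D$. Fix a point $X$ of the ball at which Lemmas~\ref{lem:generic} and~\ref{lem:rigid} hold. Then $J$ is injective on $\cV$, so its adjoint is onto. By~\eqref{eq:response}, the Hessian on $\cV$ is invertible. The implicit function theorem yields the following.
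\begin{itemize}
\item[($*$)] If $(\tilde X,\tilde\theta)$ is close to $(X,\theta)$, $\tilde\theta$ has the zero pattern of $\theta$, and the gradient of $L_{\tilde X}$ on $\cV$ vanishes at $\tilde\theta$, then $\tilde\theta=\theta(\tilde X)$.
\end{itemize}

We are going to construct such points while keeping $E$ fixed. For $\vec\lambda\in\R^D$ let $\vec h(\vec\lambda)$ be the vector in $\spn\{\vec s_k-\vec s_l\}$ with $\langle\vec h(\vec\lambda),\vec s_k-\vec s_l\rangle=\lambda_k-\lambda_l$ for all $k,l$. This defines a linear map. The gradients $\vec g_v=\vec y_v-\vec x_v$ decompose as $\vec g_v=\vec h(\vec\lambda_v)+\vec g_v^{\,\perp}$, where $\vec g_v^{\,\perp}$ is orthogonal to that span. Conversely, a choice of the vectors $\vec p_v$, $\vec\lambda_v$ and $\vec g_v^{\,\perp}$ determines the data. The gradient on $\cV$ remains zero under any change of these vectors that has two properties:
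\begin{enumerate}[label=(\roman*)]
\item each $\vec p_v$ keeps its support, and $\vec\lambda_v$ vanishes on that support;
\item the sums $\sum_v\vec p_v\vec\lambda_v^{\,T}$ and $\sum_v\vec p_v(\vec g_v^{\,\perp})^T$ are unchanged.
\end{enumerate}
Indeed, (i) makes the gradient with respect to $P$ vanish on $\cV$, and (ii) preserves the gradient $\sum_v\vec p_v\vec g_v^{\,T}$ with respect to $E$.

Let $C$ be a set of users whose matrices $\vec p_v\vec\lambda_v^{\,T}$ form a basis of $\cN$. Let $F\neq0$ be a matrix with zero diagonal that is orthogonal to $\cN$, say with $F_{jk}\neq0$. Choose a user $u\notin C$ with $p_{uj}>0=p_{uk}$, and let $R$ consist of all users outside $C\cup\{u\}$. We have removed at most $D^2-D$ users, so for each pair at least $D$ of the users counted by $n_{j'k'}$ remain in $R$. By~\eqref{eq:span}, for every $l$ the profiles $\vec p_v$ with $v\in R$ and $p_{vl}=0$ span the whole hyperplane on which coordinate $l$ vanishes. In particular, the profiles in $R$ span $\R^D$.

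Replace $(\vec p_u,\vec\lambda_u)$ by any nearby $(\vec p,\vec\lambda)$ that satisfies (i). The first sum in (ii) changes by a small matrix with zero diagonal. Its column $l$ can be canceled by small changes of the numbers $\lambda_{vl}$ with $v\in R$ and $p_{vl}=0$. The change in the second sum can be canceled by small changes of the $\vec g_v^{\,\perp}$ with $v\in R$. By ($*$), the new model belongs to the selected family. The users in $C$ are untouched and $\dim\cN$ is constant, so $\cN$ has not changed. Hence $\vec p^{\,T}F\vec\lambda=0$.

The admissible vectors $\vec p$ span all vectors supported in $\supp\vec p_u$. The admissible vectors $\vec\lambda$ span all vectors supported in its complement. So $F_{jk}=0$, which is a contradiction.\qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

We write $C$ for absolute constants that may change from line to line. Note that $M\geq2$, and that $D$, $I$, $\sigma$ and $1/\sigma$ are at most $M$. The constant $C_0$ is chosen last. `With high probability' means with probability $1-O(U^{-2})$.

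\subsection*{Part (a)}

For affinely independent stereotypes in $[0,1]^I$, let $\cK$ be their convex hull and let $\cK_j$ be the convex hull without $\vec s_j$. Let $p_1(\vec x),\dots,p_D(\vec x)$ be the barycentric coordinates of the point of $\cK$ closest to $\vec x$. In a best fit, $p_{uk}=p_k(\vec x_u)$. The benefit of stereotype $j$ at $\vec x$ is
\[
	\beta_j(\vec x)=\dist(\vec x,\cK_j)^2-\dist(\vec x,\cK)^2\geq0 .
\]
It is positive exactly when $p_j(\vec x)>0$. Its gradient is twice the difference of two points of the cube, so $\beta_j$ is $2\sqrt I$-Lipschitz.

\paragraph{Step 1: every stereotype is useful.}
We claim that there is an absolute constant $C_1\geq1$ such that, with $\eta=M^{-C_1}$, the following holds with high probability. In every best fit of rank $D$ and for every $j$, at least $\eta U$ users have $\beta_j(\vec x_u)\geq\eta$.

Let $\vec w_u$ be $\vec x_u$ with all entries clipped to $[0,1]$, and let $\tau=\min\{\sigma,1\}$. The entries of $\vec w_u$ are independent. If $x^0_{ui}\leq1/2$, then $w_{ui}\leq x^0_{ui}$ with probability at least $1/2$, and $w_{ui}\geq x^0_{ui}+\tau/2$ with probability at least $0.3$. The other case is symmetric. So each entry has variance at least $\tau^2/27$. By Hoeffding's inequality, with high probability all empirical first and second moments of the $\vec w_u$ are within $U^{-1/3}$ of their expectations. Then the empirical covariance matrix has smallest eigenvalue at least $\tau^2/30$. Let $\vec q_u$ be the point of $\cK_j$ closest to $\vec x_u$. As $\cK_j$ lies in a hyperplane,
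\begin{equation}\label{eq:misfit}
	\frac1U\sum_u\|\vec w_u-\vec q_u\|^2\geq\frac{\tau^2}{30}.
\end{equation}

Call a point a \emph{candidate} if it arises from some $\vec s_l$ with $l\neq j$ by setting one coordinate to $0$ or $1$. There are at most $2I^2$ candidates. Let $t_u=\max_i|w_{ui}-q_{ui}|$, and suppose that $t_u=w_{ui}-q_{ui}>0$; the other sign is symmetric. The residual $\vec r=\vec x_u-\vec q_u$ has $r_i\geq t_u$. Some $\vec s_l$ that occurs in $\vec q_u$ with positive weight has $s_{li}\leq q_{ui}\leq1-t_u$, and optimality of $\vec q_u$ gives $\langle\vec r,\vec s_l-\vec q_u\rangle=0$. Setting coordinate $i$ of $\vec s_l$ to $1$ therefore gives a candidate $\vec s$ with $\langle\vec r,\vec s-\vec q_u\rangle\geq t_u^2$. Moving from $\vec q_u$ a fraction $t_u^2/I$ of the way to $\vec s$ lowers the squared distance to $\vec x_u$ by at least $t_u^4/I$.

Consequently, adding a suitable candidate to $\cK_j$ lowers the total squared distance by at least $\sum_ut_u^4/(2I^3)$. A best fit does at least as well with $\vec s_j$. Using $t_u^2\geq\|\vec w_u-\vec q_u\|^2/I$ and~\eqref{eq:misfit}, we obtain
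\[
	\frac1U\sum_u\beta_j(\vec x_u)\geq\frac{1}{2I^3}\Bigl(\frac{\tau^2}{30I}\Bigr)^2\geq M^{-C}.
\]
On the other hand, $\beta_j(\vec x_u)\leq2\sqrt I\dist(\vec x_u,\cK)+I\leq3I+2\sigma\sqrt I\,\|\vec\xi_u\|$. With high probability $\sum_u\|\vec\xi_u\|^2\leq2IU$, and then the average of $\beta_j(\vec x_u)^2$ is at most $M^C$. The Paley--Zygmund inequality proves the claim.

\paragraph{Step 2: a small weight can be removed.}
Set $a=1/(2\kappa)$ and $h=\eta/(2\sqrt I)$. For a pair $(j,k)$ define
\[
	A_{jk}=\{\vec x\mid\beta_j(\vec x)\geq\eta,\ p_k(\vec x)\leq a\},\qquad
	B_{jk}=\{\vec x\mid p_j(\vec x)>0=p_k(\vec x)\}.
\]
Let $d=\|\vec s_j-\vec s_k\|$ and $\vec v=(\vec s_j-\vec s_k)/d$. We claim that for every $\vec x\in A_{jk}$ there is $t_0\in[0,a\sqrt I]$ with
\begin{equation}\label{eq:segment}
	\vec x+t\vec v\in B_{jk}\qquad\text{for }t_0\leq t<t_0+h .
\end{equation}

First consider any $\vec x$ at which $p_j$ and $p_k$ are both positive. Its residual is orthogonal to $\vec v$. So for $-p_j(\vec x)d\leq t\leq p_k(\vec x)d$, moving $\vec x$ by $t\vec v$ moves its closest point by $t\vec v$. This transfers the weight $t/d$ from $k$ to $j$ and leaves the distance to $\cK$ unchanged. On this interval $\beta_j$ is therefore convex. It is nonnegative and vanishes at the left endpoint, so it is nondecreasing.

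Now let $\vec x\in A_{jk}$, $t_0=p_k(\vec x)d$ and $\vec x'=\vec x+t_0\vec v$. Then $p_k(\vec x')=0$ and $\beta_j(\vec x')\geq\eta$. By the Lipschitz bound, $p_j(\vec x'+t\vec v)>0$ for $0\leq t<h$. Suppose that $p_k$ were positive at one of these points. Moving back along $-\vec v$ increases $p_k$ for as long as $p_j$ stays positive. We would arrive at $p_k(\vec x')>0$, which is false. This proves~\eqref{eq:segment}.

Let $\gamma_u$ be the Gaussian law of $\vec x_u$. We deduce that
\begin{equation}\label{eq:transfer}
	\gamma_u(A_{jk})\geq\eta/8\quad\Longrightarrow\quad\gamma_u(B_{jk})\geq M^{-C}U^{-1/4}.
\end{equation}
The coordinate $\zeta=\langle\vec x-\vec x_u^{\,0},\vec v\rangle/\sigma$ is standard normal and independent of the line $\vec x+\R\vec v$. For $b=\sqrt{2\ln(32/\eta)}$, the event $|\zeta|>b$ has probability at most $\eta/16$. So with probability at least $\eta/16$, the line contains a point of $A_{jk}$ with $|\zeta|\leq b$. By~\eqref{eq:segment} and $h\leq\sigma$, such a line contains a segment of $B_{jk}$ of length $h$ on which $|\zeta|\leq b+1+a\sqrt I/\sigma$. The conditional probability of this segment is at least
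\[
	\frac{h}{\sigma\sqrt{2\pi}}\exp\bigl(-(b+1)^2-a^2I/\sigma^2\bigr).
\]
Since $a^2I/\sigma^2=\frac14\ln U$, this proves~\eqref{eq:transfer}.

\paragraph{Step 3: uniformity in the stereotypes.}
The fitted stereotypes depend on the noise, so we need a bound that holds for all choices of stereotypes at once. Suppose that a family of sets has $n$ real parameters and that membership is a Boolean combination of $r$ polynomial inequalities of degree at most $e$. Then its VC dimension is $O(n\log(2er))$~\cite{goldberg95}. By Cramer's rule, the projection onto the affine hull of a face is a rational function of degree $O(D)$ in $\vec x$ and the stereotypes. So the sets $A_{jk}$ and $B_{jk}$ have this form with $n=DI$, $r=2^{O(D)}$ and $e=O(D)$. Their VC dimension is $O(I^3)$.

Symmetrization, Sauer's lemma and the bounded differences inequality need only the independence of the $\vec x_u$. They show that with high probability, every set $A$ in these families satisfies
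\begin{equation}\label{eq:uniform}
	\Bigl|\#\{u\mid\vec x_u\in A\}-\sum_u\gamma_u(A)\Bigr|\leq C\sqrt{UI^3\ln U}\leq U^{2/3}.
\end{equation}

\paragraph{Step 4: counting.}
Fix a best fit of rank $D$ and an index $j$. Consider the users with $\beta_j(\vec x_u)\geq\eta$; by Step 1 there are at least $\eta U$ of them. Each has fewer than $1/a$ weights larger than $a$. So for all but fewer than $2/a=4\kappa$ indices $k$, at least half of these users have $p_{uk}\leq a$.

Let $k\neq j$ be such an index. By~\eqref{eq:uniform}, $\sum_u\gamma_u(A_{jk})\geq\eta U/4$. Hence at least $\eta U/8$ users have $\gamma_u(A_{jk})\geq\eta/8$. By~\eqref{eq:transfer} and~\eqref{eq:uniform},
\[
	n_{jk}=\#\{u\mid\vec x_u\in B_{jk}\}\geq M^{-C}U^{3/4}-U^{2/3}\geq D^2 ,
\]
provided that $C_0$ is large enough.\qed

\subsection*{Part (b)}

Let $\vec h_1,\dots,\vec h_D\in\{\pm1\}^I$ be rows of a Hadamard matrix, and set $\vec s_j=\frac12\one+\frac14\vec h_j$. Assign each user a type $j(u)\in[D]$ so that every type has at least $U/(2D)$ users, and let
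\[
	\vec x_u^{\,0}=\frac12\,\vec s_{j(u)}+\frac1{2D}\sum_j\vec s_j .
\]
The empirical covariance matrix of these points has rank $D-1$, and its nonzero eigenvalues are at least $I/(128D)\geq1/128$.

Let $\pi$ be the orthogonal projection onto the affine hull of the $\vec s_j$. Each barycentric coordinate of $\pi(\vec x_u)$ is Gaussian, with mean at least $1/(2D)$ and standard deviation at most $4\sigma/\sqrt I$. With high probability, none of them deviates by more than $\sqrt{8\ln U}$ standard deviations. Such a deviation is at most $12/\kappa\leq1/(4D)$. So all these coordinates are at least $1/(4D)$.

Let $\hat\pi$ be the orthogonal projection onto the affine space spanned by the rows of $\Pi(X)$. With high probability, the noise changes the empirical mean by at most $M^CU^{-1/3}$, and it changes the empirical covariance matrix by $\sigma^2$ times the identity plus a matrix of norm at most $M^CU^{-1/3}$. By the Davis--Kahan theorem~\cite{davis70}, the linear parts of $\pi$ and $\hat\pi$ differ by at most $M^CU^{-1/3}$. Also, with high probability $\|\vec\xi_u\|^2\leq CI\ln U$ for all $u$. For large $C_0$ it follows that
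\[
	\|\hat\pi(\vec s_j)-\vec s_j\|\leq U^{-1/4},\qquad\|\hat\pi(\vec x_u)-\hat\pi(\pi(\vec x_u))\|\leq U^{-1/4}.
\]
So the points $\hat\pi(\vec s_j)$ lie in the open cube and form a nearly regular simplex. The coordinates of $\hat\pi(\pi(\vec x_u))$ in this simplex are those of $\pi(\vec x_u)$ in the original one. Hence every $\hat\pi(\vec x_u)$ has strictly positive coordinates. We have found a strictly positive model of rank $D$ with table $\Pi(X)$. It is a best fit, and so is its image under every $T$ near the identity with $T\one=\one$.\qed

\begin{thebibliography}{99}

\bibitem{abdolali21} M.~Abdolali and N.~Gillis. Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. \emph{SIAM J. Math. Data Sci.} 3, 2021.

\bibitem{connelly05} R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.} 33, 2005.

\bibitem{cremonesi10} P.~Cremonesi, Y.~Koren and R.~Turrin. Performance of recommender algorithms on top-N recommendation tasks. In \emph{Proc. RecSys}, 2010.

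\bibitem{davis70} C.~Davis and W.~M.~Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.

\bibitem{donoho04} D.~Donoho and V.~Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In \emph{Advances in Neural Information Processing Systems} 16, 2004.

\bibitem{dries98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{fu18} X.~Fu, K.~Huang and N.~D.~Sidiropoulos. On identifiability of nonnegative matrix factorization. \emph{IEEE Signal Process. Lett.} 25, 2018.

\bibitem{goldberg95} P.~W.~Goldberg and M.~R.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{gowda14} M.~S.~Gowda and J.~Tao. On the bilinearity rank of a proper cone and Lyapunov-like transformations. \emph{Math. Program.} 147, 2014.

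\bibitem{huang14} K.~Huang, N.~D.~Sidiropoulos and A.~Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.} 62, 2014.

\bibitem{krone21} R.~Krone and K.~Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021.

\bibitem{kubjas15} K.~Kubjas, E.~Robeva and B.~Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. \emph{Ann. Statist.} 43, 2015.

\bibitem{laurberg08} H.~Laurberg, M.~G.~Christensen, M.~D.~Plumbley, L.~K.~Hansen and S.~H.~Jensen. Theorems on positive data: on the uniqueness of NMF. \emph{Comput. Intell. Neurosci.}, 2008.

\bibitem{qi16a} Y.~Qi, P.~Comon and L.-H.~Lim. Uniqueness of nonnegative tensor approximations. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem{qi16b} Y.~Qi, P.~Comon and L.-H.~Lim. Semialgebraic geometry of nonnegative tensor rank. \emph{SIAM J. Matrix Anal. Appl.} 37, 2016.

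\bibitem{reiersol50} O.~Reiers{\o}l. On the identifiability of parameters in Thurstone's multiple factor analysis. \emph{Psychometrika} 15, 1950.

\bibitem{spingarn79} J.~E.~Spingarn and R.~T.~Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.} 4, 1979.

\bibitem{stark16} C.~J.~Stark. Expressive recommender systems through normalized nonnegative models. In \emph{Proc. AAAI}, 2016.

\bibitem{stark15} C.~J.~Stark. Top-N recommendations from expressive recommender systems. arXiv:1511.06718, 2015.

\bibitem{thurstone47} L.~L.~Thurstone. \emph{Multiple-Factor Analysis}. University of Chicago Press, 1947.

\bibitem{tibshirani12} R.~J.~Tibshirani and J.~Taylor. Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40, 2012.

\bibitem{vavasis09} S.~A.~Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.} 20, 2009.

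\bibitem{vuthanh23} O.~Vu Thanh, N.~Gillis and F.~Lecron. Bounded simplex-structured matrix factorization: algorithms, identifiability and applications. \emph{IEEE Trans. Signal Process.} 71, 2023.

\bibitem{wang26} H.~Wang and M.~Yuan. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026.

\end{thebibliography}

\end{document}
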